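# Explanation-Augmented Learning: Replacing the Input Dimension by the Information in an Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that explanations supplied only during training bound the effective input dimension of every hypothesis class. An explanation describes the inputs that would receive the same label for the same reason. If it carries $I$ nats relative to a Gaussian background, then training on these inputs generalizes, at any fixed accuracy, as though the input had $O(I)$ dimensions. No margin, norm or smoothness condition is needed, and the actual dimension plays no role. For independent discrete features the same holds up to logarithmic factors. When explanations name $k$ real features that logically force the label, dimension $2k$ suffices under every data distribution. Lower bounds show that $O(I)$ and $2k$ have the right order.

## 1. Introduction

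A learner that is told why an example has its label ought to need fewer examples. Explanation-Based Learning uses such a reason to turn one example into a whole family of examples. Sun and DeJong (2005) brought this idea into statistical learning. They reduce each training example to its important features and require an SVM to score the original and the reduced example alike. They argue that the radius $R_V$ of the reduced examples then replaces the data radius in the margin bound.

Their argument needs the constraint to hold on unseen examples too, whereas their algorithm imposes it only on the sample. It is also tied to large-margin separators. This leaves the underlying question open: does the size of the explanations, rather than the size of the input, control the number of examples needed?

Later work gives partial answers. Pukdee et al. (2023) pay a separate complexity term for transferring the constraints to unseen data, and compute the gain for linear models and two-layer networks. Yang et al. (2023) analyze consistency constraints for particular models or under expansion assumptions. Shao et al. (2022) treat a known transformation group, and Bar Oz et al. (2025) characterize mistake bounds for discriminative feature feedback. We know of no bound in terms of explanation size that covers arbitrary classes.

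Our main contribution is such a bound. For a class $F$ of functions $\mathbb R^d\to\{\pm1\}$, let

$$V(K)=\text{the largest VC dimension of }F\text{ on an affine subspace of dimension at most }K,$$

taken to be at least 1. This is what $F$ would cost to learn if the inputs were $K$-dimensional. For polynomial classifiers of degree $p$ it is at most $\binom{K+p}{p}$, whatever $d$ is. We prove three statements.

1. **Perfect explanations.** If $k$ named real features force each label, error $O(V(2k)/m)$ is achievable from $m$ examples, under any distribution (Theorem 2).
2. **Imperfect explanations.** If explanations are distributions carrying $I$ nats, ordinary augmented training has excess error $O(\sqrt{V(K)/m}+\eta)$. Here $K=O(I+\ln(1/\eta))$ for a Gaussian background, with additional logarithmic factors for a discrete one (Theorem 3). This is the main result.
3. **Computation.** For signals in Gaussian clutter, a low-dimensional learner can be used as a black box with polynomial overhead (Theorem 4).

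Test examples never come with explanations.

The reason is geometric. A single random set of low dimension meets almost all of the explained families, however differently they are shaped. Each training example can be moved, within its own family, onto this set. There the class can fit no more than it could in low dimension.

## 2. Explanation-Augmented Classification

We describe a learner for explanations that force the label, and then one for explanations that are only statistical. Examples are i.i.d., and we make the usual measurability assumptions. A *$K$-slice* is a random set $Q\subseteq\mathbb R^d$ that always lies in some affine subspace of dimension at most $K$.

### 2.1 Perfect Explanations

Each input $x$ has a known family $\mathcal E(x)$ of admissible regions, all containing $x$. The basic case consists of the sets $\{z: z_j=x_j \text{ for } j\in e\}$ with $|e|\le k$. A training example is a triple $(x,C,y)$ with $C\in\mathcal E(x)$. A function *honors* the example if it equals $y$ throughout $C$.

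Suppose some member of $F$ honors all $m$ examples. For each of the $2^m$ subsamples $S$, choose $f_S\in F$ honoring $S$, by a rule that ignores the order of the examples. A label $y$ is *opposed* at a point $z$ if $f_S(z)\ne y$ for at least half of the subsamples. Given the law of a slice $Q$, define

$$s(C,y)=\Pr_Q[\,y\text{ is opposed at some point of }Q\cap C\,].$$

On a test input $x$, predict $+1$ if some $C\in\mathcal E(x)$ has $s(C,+1)<1/4$. Otherwise predict $-1$.

The vote over subsamples follows Montasser's (2026) use of bagging for adversarial robustness. Letting candidate explanations compete is related to the debate game of Irving et al. (2018).

### 2.2 Imperfect Explanations

Now an explanation is a distribution $P$ on inputs. It describes what else the example could have looked like, given its reason. A pair $(P,y)$ is drawn from an arbitrary unknown distribution, and then $x$ is drawn from $P$. The true and the augmented training errors are

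$$\operatorname{err}(f)=\mathbb E\,P(f\ne y),\qquad \widehat{\operatorname{err}}(f)=\frac1m\sum_{t=1}^m P_t(f\ne y_t).$$

The learner minimizes $\widehat{\operatorname{err}}$ over $F$. This is training with the irrelevant parts of each example redrawn indefinitely often, a device used for example by Teso and Kersting (2019). No member of $F$ need be constant on any explanation, and the labels may be noisy.

### 2.3 Measuring the Information $I$

Information is measured against a *background* distribution $\mu$ of one of two kinds.

- A *Gaussian background* has any mean and covariance.
- A *discrete background* has independent features, each taking every one of its values with probability at least $\alpha\in(0,1/2]$.

Put $\tau_I(P)=\sup_A\,(P(A)-e^I\mu(A))$. The explanations *carry at most $I$ nats, up to $\eta$,* if $\mathbb E\,\tau_I(P)\le\eta$. When $P$ has a density with respect to $\mu$, we have $\tau_I(P)\le P[\ln(dP/d\mu)>I]$. The learner needs to know neither $\mu$ nor $I$.

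## 3. A Formal Analysis

We first construct the slices and then analyze the two learners. Both analyses use Dudley's bound (see Vershynin, 2018, Section 8.3). If $z_1,\dots,z_n$ lie in an affine subspace of dimension $K$ and the $\sigma_t$ are independent uniform signs, then for any labels $y_t$,

$$\mathbb E\sup_{f\in F}\Big|\sum_{t\le n}\sigma_t\,\mathbf 1[f(z_t)\ne y_t]\Big|\le c\sqrt{nV(K)},\tag{1}$$

where $c$ is an absolute constant.

### 3.1 Slices That Meet Every Large Region

To meet a region of measure $e^{-\lambda}$ with independent points takes about $e^\lambda$ of them, and they may span as many dimensions. Correlated points do exponentially better.

**Theorem 1 *Low-dimensional slices meet large regions.*** Let $\mu$ be a background, $\lambda\ge1$ and $0<\eta\le1/2$. There is a $K$-slice $Q$ of bounded cardinality that meets each fixed Borel set of measure at least $e^{-\lambda}$ with probability at least $1-\eta$, where

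$$K=K(\lambda,\eta)=\begin{cases}\lceil 4\pi(\lambda+\ln(1/\eta))\rceil&\text{if $\mu$ is Gaussian,}\\ O_\alpha\big(\lambda\ln^3(2\lambda)\,\ln(1/\eta)\big)&\text{if $\mu$ is discrete.}\end{cases}$$

**Proof for Gaussian backgrounds:** This case follows directly from Theorem 1.4 of Neeman (2014). Let $X_1,\dots,X_n$ be jointly Gaussian standard vectors with $\mathbb E X_iX_j^{\top}=\rho_{ij}\mathrm{Id}$ and all $\rho_{ij}\ge0$. That theorem says that $\Pr[\text{all }X_i\in B]$ does not decrease when $B$ is replaced by a half-space of equal measure.

By an affine map we may assume $\mu$ is standard. Draw independent $g_{i,0},g_{i,1}\sim\mu$ for $i\le K$, and let $Q$ consist of the points

$$z_b=K^{-1/2}\sum_{i\le K}g_{i,b_i},\qquad b\in\{0,1\}^K .$$

This is an affine image of $\{0,1\}^K$, and all correlations are nonnegative. Take $B$ to be the complement of the set to be met. The probability of a miss is then at most $\Pr[Y\le\sqrt{2\lambda}]$, where $Y$ is the largest first coordinate of a point of $Q$.

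The maximum of two independent standard normals has mean $1/\sqrt\pi$, so $\mathbb EY=\sqrt{K/\pi}$. Also $Y$ is a 1-Lipschitz function of the $g_{i,b}$. Since $\sqrt{K/\pi}\ge\sqrt{2\lambda}+\sqrt{2\ln(1/\eta)}$, Gaussian concentration bounds the miss probability by $\eta$. □

**Proof for discrete backgrounds:** We first obtain dimension $O_\alpha(\lambda^2)$. We then apply that construction only to small blocks of coordinates, so that each block multiplies the measure of the remaining target.

For a set $J$ of coordinates, let $\Omega_J$ be the set of assignments to $J$. We write $\mu$ for every marginal. Let $A\subseteq\Omega_J$ have measure $a>0$. Draw $z\sim\mu$, and form $z'$ by keeping each coordinate independently with probability $\rho$ and redrawing the others. Let $T_\rho$ be the corresponding averaging operator, and put

$$\mathrm{St}_\rho=\Pr[z,z'\in A]=\|T_{\sqrt\rho}\mathbf 1_A\|_2^2 .$$

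The General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10) gives $\|T_\theta f\|_2\le\|f\|_{q/(q-1)}$ for $q>2$ and $0\le\theta\le(q-1)^{-1/2}\alpha^{1/2-1/q}$. For $0<\rho<\alpha$, take $q=1+\alpha/\rho$ to get $\mathrm{St}_\rho\le a^{2/(1+\rho/\alpha)}$. Hence

$$\mathrm{St}_\rho\le a^{2-2\rho/\alpha},\tag{2}$$

and (2) is trivial for the other values of $\rho$.

As a polynomial in $\rho$, $\mathrm{St}_\rho$ has nonnegative coefficients. So it is nondecreasing, and $\ln\mathrm{St}_{e^{-t}}$ is convex in $t$. We have $\mathrm{St}_1=a$, and $\mathrm{St}_{e^{-t_0}}\le a^{3/2}$ for $t_0=\ln(4/\alpha)>1$. Therefore, for $0\le\beta\le1$,

$$\mathrm{St}_{1-\beta}\le \mathrm{St}_{e^{-\beta}}\le a^{1+\beta/(2t_0)}.\tag{3}$$

*Step 1: grids.* This is a second-moment argument of the kind used by Klartag and Regev (2011) and Amireddy et al. (2024).

For $\nu\ge1$, let $M=\lceil2\nu/\alpha\rceil$. Choose a uniformly random map $h:J\to[M]$ and independent $\xi^1,\dots,\xi^M\sim\mu$. For $b\in[M]^M$, let $z_b$ have $j$th coordinate $\xi_j^{\,b_{h(j)}}$. Call $\{z_b\}$ a *$\nu$-grid*. It lies in the span of $M^2$ vectors.

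Suppose $a\ge e^{-\nu}$, and let $Z$ be the fraction of indices $b$ with $z_b\in A$. Then $\mathbb EZ=a$. If $b$ and $b'$ agree in a fraction $\rho$ of their positions, then $\Pr[z_b,z_{b'}\in A]=\mathrm{St}_\rho\le a^2e^{M\rho}$ by (2). For uniform $b,b'$, the number $M\rho$ is binomial with parameters $M$ and $1/M$. Thus

$$\mathbb EZ^2\le a^2\big(1+(e-1)/M\big)^M<6a^2 .$$

By Cauchy–Schwarz, a $\nu$-grid meets $A$ with probability at least $1/6$.

*Step 2: gaining one nat.* Let $\beta_\ell=6t_0(\ln\ell)/\ell$ and $r=3+12t_0/\alpha$. Fix an integer $\ell_0=\ell_0(\alpha)\ge5$ such that $\beta_\ell\le1$ for all $\ell>\ell_0$.

For such an $\ell$, put each coordinate of $J$ into a block $B$ independently with probability $\beta_\ell$. Let $H_\ell\subseteq\Omega_B$ be the union of $11\lceil18\ln\ell\rceil$ independent $\ln(16\ell^r)$-grids. Its span has dimension $O_\alpha(\ln^3\ell)$. For $\xi\in\Omega_B$ and $w\in\Omega_{J\setminus B}$, define the sections

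$$A_\xi=\{w:(\xi,w)\in A\},\qquad A^w=\{\xi:(\xi,w)\in A\}.$$

We claim that if $a\ge e^{-\ell}$, then $A'=\bigcup_{\xi\in H_\ell}A_\xi$ has measure at least $e^{1-\ell}$, except with probability $23\ell^{-3}$.

By (2), (3) and $a\ge e^{-\ell}$,

$$\mathbb E_B\mathbb E_\xi\,\mu(A_\xi)^2=\mathrm{St}_{\beta_\ell}\le a^2\ell^{\,r-3},\qquad \mathbb E_B\mathbb E_w\,\mu(A^w)^2=\mathrm{St}_{1-\beta_\ell}\le a^2e^{\ell}\ell^{-3}.$$

By Markov's inequality, except with probability $(1+4e)\ell^{-3}\le12\ell^{-3}$, the block satisfies

$$\mathbb E_\xi\,\mu(A_\xi)^2\le a^2\ell^{\,r},\qquad \mathbb E_w\,\mu(A^w)^2\le a^2e^{\ell-1}/4.$$

Fix such a block and reveal the grids one at a time. Let $U$ be the union of the sections $A_\xi$ collected so far. While $\mu(U)<e^{1-\ell}$, Cauchy–Schwarz gives

$$\mathbb E_\xi\,\mu(A_\xi\cap U)=\mathbb E_w\big[\mathbf 1_U(w)\,\mu(A^w)\big]\le a/2 .$$

So $\mu(A_\xi\setminus U)$ has mean at least $a/2$ and second moment at most $a^2\ell^r$. By the Paley–Zygmund inequality, it is at least $a/4$ on a set of $\xi$ of measure at least $1/(16\ell^r)$. By Step 1, the next grid therefore enlarges $U$ by at least $e^{-\ell}/4$ with conditional probability at least $1/6$.

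Eleven enlargements suffice, since $11/4>e$. Split the grids into eleven equal groups. The probability that a group produces no such enlargement while the target remains unreached is at most $(5/6)^{18\ln\ell}\le\ell^{-3}$. This proves the claim.

*Step 3: iteration.* Begin with all coordinates and $n=\max(\ell_0,\lceil\lambda\rceil)$. Apply Step 2 for $\ell=n,n-1,\dots,\ell_0+1$, each time discarding the block and replacing $A$ by $A'$. Let $G$ be an $\ell_0$-grid on the remaining coordinates, and put

$$Q_0=H_n\times\dots\times H_{\ell_0+1}\times G .$$

The law of $Q_0$ does not depend on $A$, and its span has dimension $O_\alpha(\lambda\ln^3(2\lambda))$.

Since $\sum_{\ell>5}23\ell^{-3}<1/2$, the final set has measure at least $e^{-\ell_0}$ with probability at least $1/2$. In that case $G$ meets it with probability at least $1/6$. By the definition of $A'$, a common point extends, block by block, to a point of $Q_0\cap A$. Thus $Q_0$ meets $A$ with probability at least $1/12$. Take for $Q$ the union of $\lceil12\ln(1/\eta)\rceil$ independent copies. □

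### 3.2 Learning with Hard Constraints

**Theorem 2 *Generalization error with perfect explanations.*** Suppose a $K$-slice satisfies

$$\Pr[Q\cap C\cap C'\ne\emptyset]\ge1/2\quad\text{for all }x\text{ and all }C,C'\in\mathcal E(x).\tag{4}$$

If some $f\in F$ honors almost every example, the learner of Section 2.1 has expected error $O(V(K)/m)$. For an arbitrary distribution, a majority vote of such classifiers has, with probability $1-\delta$, error at most

$$\inf_{f\in F}\Pr[f\text{ does not honor the example}]+O\left(\sqrt{\frac{V(K)\ln^2(2m)+\ln(1/\delta)}{m}}\right).$$

Condition (4) can be met in the following cases.

- **(a)** With $K=2k$, if the regions are affine subspaces of codimension at most $k$.
- **(b)** With $K=O(k\ln(2k))$, if the regions fix at most $k$ features of the box $[-1,1]^d$.
- **(c)** With $K=K(\lambda,1/2)$, if $\mu(C\cap C')\ge e^{-\lambda}$ throughout (4), for some background $\mu$.

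In (c) the background only measures the regions. The data need not follow it.

**Proof:** At every point some label is opposed. So (4) gives $s(C,+1)+s(C',-1)\ge1/2$ for all $C,C'\in\mathcal E(x)$. It follows that the learner labels $(x,C,y)$ correctly whenever $s(C,y)<1/4$, although it does not see $C$.

Take $m+1$ examples honored by one function, and fix a realization of $Q$. Let $T$ be the set of indices $t$ for which the vote trained without example $t$ opposes $y_t$ at some point $z_t\in Q\cap C_t$. Choose a uniformly random subsample $S$ of all $m+1$ examples. Put $\sigma_t=+1$ if $t\notin S$, and $\sigma_t=-1$ otherwise.

Let $t\in T$. If $t\in S$, then $f_S(z_t)=y_t$. Given $t\notin S$, we have $f_S(z_t)\ne y_t$ with probability at least $1/2$. By (1),

$$\frac{|T|}4\le\mathbb E\sum_{t\in T}\sigma_t\mathbf 1[f_S(z_t)\ne y_t]\le c\sqrt{|T|\,V(K)} .$$

Hence $|T|\le16c^2V(K)$. Averaging over $Q$ shows that the leave-one-out scores $s(C_t,y_t)$ sum to at most $16c^2V(K)$. So there are at most $64c^2V(K)$ leave-one-out mistakes, and exchangeability gives the first bound.

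The second bound follows by the compression argument of David et al. (2016). Take a largest subsample honored by one function. By the first bound, for every distribution on this subsample, some $O(V(K))$ of its examples yield a classifier with error at most $1/3$. By the minimax theorem and Hoeffding's inequality, a majority of $O(\ln(2m))$ such classifiers is correct on the whole subsample. Its training error is at most the fraction of examples that any fixed $f\in F$ fails to honor. It is determined by a sequence of $O(V(K)\ln(2m))$ training examples. Hoeffding's inequality and a union bound over these index sequences give the result.

It remains to verify (4). In case (a), $C\cap C'$ is a nonempty affine subspace of codimension at most $2k$. The affine hull of $2k+1$ independent standard Gaussian points meets it almost surely. Case (c) is Theorem 1.

For (b) we use centrally symmetric neighborly polytopes (Linial & Novik, 2006). They provide vectors $a_1,\dots,a_{4k^2}\in\mathbb R^K$, with $K=O(k\ln(2k))$, that have the following property. For any $2k$ indices and any signs on them, some $u$ makes $\langle a_i,u\rangle$ equal to those signs, with $|\langle a_i,u\rangle|\le1$ for all $i$. By convexity, the signs can be replaced by any values in $[-1,1]$.

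Choose a uniformly random map $h:[d]\to[4k^2]$ and let $Q=\{(\langle a_{h(j)},u\rangle)_{j\le d}:u\in\mathbb R^K\}$. With probability at least $1/2$, $h$ is injective on the at most $2k$ features fixed by $C\cap C'$. Then $Q$ meets $C\cap C'$. □

Case (a) has a converse for every class that is closed under composition with affine maps. Such a class shatters $V(k)$ points using functions of the first $k$ features alone. An explanation that always names these features tells the learner nothing. The usual lower bound (Haussler et al., 1994) then applies for $m\ge V(k)\ge2$. The minimax error of every such class therefore lies between $\Omega(V(k)/m)$ and $O(V(2k)/m)$.

### 3.3 Learning with Soft Constraints

For statistical explanations it is not enough to meet a region. We must find a point of the slice that has the right distribution.

**Theorem 3 *Information replaces dimension.*** Let $F$ be any class, $I\ge1$ and $0<\eta\le1/2$. Suppose the explanations carry at most $I$ nats, up to $\eta$, relative to some background. Put $K=K(I+\ln(1/\eta),\eta)$. Then with probability $1-\delta$,

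$$\sup_{f\in F}\big|\operatorname{err}(f)-\widehat{\operatorname{err}}(f)\big|\le2c\sqrt{\frac{V(K)}m}+\sqrt{\frac{\ln(1/\delta)}{2m}}+4\eta .$$

Moreover,

$$\mathbb E\sup_{f\in F}\big(\operatorname{err}(f)-2\,\widehat{\operatorname{err}}(f)\big)\le\frac{5V(K)\ln(m+1)}m+4\eta .$$

**Proof:** Let $Q$ be the slice of Theorem 1. For every distribution $P$ and Borel set $A$,

$$P(A)\le\Pr[Q\cap A\ne\emptyset]+\eta+\tau_I(P).\tag{5}$$

Indeed, if $\mu(A)\ge\eta e^{-I}$, the right side is at least 1. Otherwise $P(A)\le\eta+\tau_I(P)$.

We use Theorem 11 of Strassen (1965). Consider distributions $\Lambda$ and $P$ on two Polish spaces and a nonempty closed relation between the spaces. Suppose $P(A)\le\Lambda(\text{points related to some point of }A)+\epsilon$ for every open $A$. Then some coupling satisfies the relation with probability at least $1-\epsilon$.

Regard $Q$ as a tuple of fixed length, so that the relation $z\in Q$ is closed. By (5), we can couple $Q$ with a point $Z\sim P$ such that $\Pr[Z\notin Q]\le\eta+\tau_I(P)$.

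Fix the training sample. Draw one slice $Q$, and then draw each $Z_t$ from its conditional law given $Q$ under the coupling for $P_t$. Each $Z_t$ has law exactly $P_t$. Averaged over the sample as well, the expected number of indices with $Z_t\notin Q$ is at most $2\eta m$.

Write $L_t(f)=P_t(f\ne y_t)=\mathbb E\,\mathbf 1[f(Z_t)\ne y_t]$. For any weights $w_t$, Jensen's inequality gives

$$\sup_f\Big|\sum_tw_tL_t(f)\Big|\le\mathbb E_{Q,Z}\sup_f\Big|\sum_tw_t\mathbf 1[f(Z_t)\ne y_t]\Big|,\tag{6}$$

and likewise without absolute values.

Take $w_t=\sigma_t$, independent of everything else. By (1), the terms with $Z_t\in Q$ contribute at most $c\sqrt{mV(K)}$ in expectation. The other terms contribute at most $2\eta m$. Symmetrization then bounds $\mathbb E\sup_f|\operatorname{err}-\widehat{\operatorname{err}}|$ by $2c\sqrt{V(K)/m}+4\eta$. McDiarmid's inequality gives the first claim.

For the second claim, introduce a ghost sample with losses $L'_t$, and write

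$$L_t'-2L_t=\tfrac32(L'_t-L_t)-\tfrac12(L'_t+L_t).$$

Swapping each pair at random and splitting the supremum yields

$$\mathbb E\sup_f\big(\operatorname{err}-2\,\widehat{\operatorname{err}}\big)\le\frac1m\,\mathbb E\sup_f\sum_t(3\sigma_t-1)L_t(f).$$

Apply (6), without absolute values, with $w_t=3\sigma_t-1\le2$. The terms with $Z_t\notin Q$ contribute at most $4\eta m$ in expectation. On the remaining points, Sauer's lemma allows at most $(m+1)^{V(K)}$ error patterns. Since $\mathbb Ee^{w_t/5}=(e^{2/5}+e^{-4/5})/2<1$, their expected maximum is at most $5V(K)\ln(m+1)$. □

Classical channel simulation (see Harsha et al., 2010) selects a sample of $P$ from about $e^I$ independent background points. The coupling above selects it from a shared set whose dimension is linear, or nearly linear, in $I$. The slice occurs only in the proof, and the learner never constructs it.

### 3.4 Finding a Classifier in the Reduced Space

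In one natural model, learning can take place on the slice itself. Let $(v,y)$ be arbitrary with $\|v\|\le R_V$, and let $x=v+g$, where $g$ is independent standard Gaussian clutter. Training reveals $(v,y)$, while a test input shows only $x$.

**Theorem 4 *Efficient reduction to low dimension.*** Let $0<\epsilon\le1$ and let $K\ge R_V^4/\epsilon^2$ be a positive integer. Suppose a learner $\mathcal A$, given $m$ ordinary examples from any distribution on $\{\pm1\}^K\times\{\pm1\}$, has expected error within $\epsilon$ of the best function $b\mapsto f(Gb)$, where $f\in F$ and $G\in\mathbb R^{d\times K}$. Then $m$ explained examples suffice for expected error at most $\inf_F\operatorname{err}+2\epsilon$. Each prediction uses one run of $\mathcal A$ and $O(mKd)$ further arithmetic and sampling operations.

**Proof:** Given $x$, draw a uniform $b\in\{\pm1\}^K$ and a matrix $G'$ with independent $N(0,1/K)$ entries. Put

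$$G=G'+(x-G'b)\,b^{\top}/K ,$$

so that $Gb=x$. Encode each training signal $v_t$ by $K$ independent signs. The $i$th sign equals $\pm1$ with probability proportional to $\exp(\pm\langle v_t,G_i\rangle)$, where $G_i$ is the $i$th column. Run $\mathcal A$ on the encoded sample and return its prediction at $b$.

Condition on the test pair $(v,y)$. Given $b$, the vector $G'b$ has the same law as $g$ and is independent of $G'-G'bb^\top/K$. Hence $G$ is distributed as $G'+vb^{\top}/K$. The density of $(G,b)$ with respect to $(G',b)$ is therefore

$$\prod_i\exp\big(b_i\langle v,G_i\rangle-\|v\|^2/(2K)\big).$$

Two facts follow. First, given $G$, the vector $b$ is distributed exactly as an encoding of $v$. Second, the $\chi^2$ divergence of $G$ from $G'$ is

$$\cosh(\|v\|^2/K)^K-1\le e^{\epsilon^2/2}-1\le\epsilon^2 .$$

The real experiment is thus within total variation $\epsilon/2$ of an ideal one, in which $G$ is independent of the test pair and $b$ encodes $v$. In the ideal experiment, the encoded training and test examples are i.i.d. given $G$. So for each $f\in F$ the ideal error is at most

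$$\epsilon+\Pr_{\rm ideal}[f(Gb)\ne y]\le\operatorname{err}(f)+3\epsilon/2 .$$

Returning to the real experiment costs another $\epsilon/2$. □

Composing a function with a random Gaussian map is the dimension reduction of Ghazi et al. (2018). Here the map is drawn through the test point, whose signal is unknown.

### 3.5 More on the Information $I$

The dimension in Theorem 3 must grow linearly with $I$.

**Theorem 5 *Lower bound for polynomial classifiers.*** Let $1\le p\le I/16$, let $N=\lfloor (I/4)^p/(8\,p!)\rfloor$, and suppose $d\ge N\ge2$. For every learner using at most $N/2$ examples, there is a problem with explanations carrying at most $I$ nats relative to the standard Gaussian on which its expected error is at least $1/4$. On that problem some polynomial classifier of degree $p$ has error at most $1/8$.

**Proof:** Let $P_t$ be the standard Gaussian conditioned on $z_t\ge\sqrt I$. This event has probability at least $e^{-I}$, so $\tau_I(P_t)=0$. Choose labels $y_1,\dots,y_N$ uniformly at random, and let an example be $(P_t,y_t)$ for a uniform $t\in[N]$.

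The test index is unseen with probability at least $1/2$. Its label is then independent of everything the learner observes. So some labeling forces expected error at least $1/4$.

The monic Hermite polynomial $\mathrm{He}_p$ has Gaussian mean 0 and variance $p!$, and all its roots lie in $[-2\sqrt p,2\sqrt p]$. Thus $\mathrm{He}_p(z_t)\ge(\sqrt I/2)^p$ under $P_t$. By Chebyshev's inequality, the sign of $\sum_jy_j\mathrm{He}_p(z_j)$ errs with probability at most $Np!/(I/4)^p\le1/8$. □

At fixed accuracy and confidence, Theorem 3 needs $O(I)^p/p!$ examples for this class. The two bounds agree up to the constant multiplying $I$.

Some restriction on the background is necessary. Suppose $\mu$ were uniform on $\lfloor e^I\rfloor$ affinely independent points and the explanations were point masses. Then even linear classifiers would need $\Omega(e^I)$ examples.

The explanations are necessary too. Let $x=yv+g$, with $y$ uniform and with one hidden $v$ drawn uniformly from $\{\pm R_V/\sqrt d\}^d$. Compare $m+1$ labeled examples with examples whose inputs are pure clutter. The $\chi^2$ divergence is $\cosh((m+1)R_V^2/d)^d-1$, which tends to 0 as $d$ grows. So without explanations, for fixed $m$ and $R_V$, every learner has error tending to $1/2$.

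## 4. Consequences

We apply Theorem 3, at fixed accuracy, to three forms of domain knowledge.

**Domain 1: Signals in clutter.** Let $P=N(v,\Sigma)$ and $\mu=N(0,\Sigma)$, with $\|\Sigma^{-1/2}v\|\le R_V$. Under $P$ the log-likelihood ratio is normal, with mean at most $R_V^2/2$ and variance at most $R_V^2$. So $I=R_V^2+\ln(1/\eta)$ suffices, and the effective dimension is $O(R_V^2+1)$. In this model the dependence on $R_V^2$ proposed by Sun and DeJong holds for every class.

**Domain 2: Important discrete features.** Keep $k$ features and redraw the rest from a discrete background. Then $I\le k\ln(1/\alpha)$, and the effective dimension is $O_\alpha(k\ln^3(2k))$. Different examples may name entirely different features.

**Domain 3: Arbitrary rules.** Let $P$ be the background conditioned on any rule that covers a fraction at least $e^{-I}$ of it, such as "two strokes cross somewhere in the image." The rule may involve every pixel and be arbitrarily complex. Only its coverage enters the bound.

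Each of these dimensions can be substituted for $K$ below.

| Class | Bound on $V(K)$ |
|---|---|
| Linear classifiers | $K+1$ |
| Polynomial-kernel classifiers of degree $p$ | $\binom{K+p}{p}$ |
| Layered ReLU networks of depth $D$, with $n$ first-layer units and $W$ later parameters | $O(DW'\ln W')$, where $W'=W+n(K+1)$ |

The last row follows from Bartlett et al. (2019), because restricting a network to a subspace changes only its first layer.

## 5. Conclusion

Explanations allow the information they carry to take the place of the input dimension. Earlier dimension-free guarantees from random projection rely on a margin (Arriaga & Vempala, 2006) or on a target that depends on few directions (Chandrasekaran et al., 2024). Here the reduction comes from the explanations, so it applies to every hypothesis class.

Several limits remain. Theorem 3 takes the supplied explanation to be the true conditional law of the input. An average discrepancy $\Delta$ in total variation adds $\Delta$ to both of its bounds. The learner of Theorem 2 is not computationally efficient, and the efficient reduction uses dimension of order $R_V^4$ where $R_V^2$ suffices statistically. We do not know whether the logarithmic factors for discrete backgrounds are necessary.
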